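# Weak inhibition removes the long-time cumulant obstruction beyond second order for tagged pair-Hawkes counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a stationary positive linear Hawkes process, the long-time cumulant rates of a count are nondecreasing in their order. The Sonine approximation for collisions of a tagged hard sphere violates this ordering. We ask how much of the ordering survives when events may lower the rate, which is then clipped at zero. We consider exchangeable processes on the pairs of $N\ge4$ particles under the usual contraction condition. We prove that finitely many tagged cumulant rates of order three and higher can be prescribed arbitrarily, while the mean and long-time covariance equal those of any given subcritical positive pair model. The total inhibitory mass can be as small as desired. In particular, the Sonine values are attained exactly in every dimension. If the excitatory mass stays away from one, the only constraint that survives as inhibition vanishes is that the variance rate is at least the mean rate. We also prove that, with a fixed contraction margin, a fixed reversal of the ordering requires memory that diverges at least as a power of the inverse inhibitory mass.

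## I. Introduction

The collisions of one particle in a dilute gas are not a Poisson process. Their dependence can be summarized by the rates $c_j$ at which the cumulants of the collision count grow with time. Hernández Ruíz [1] compared these rates with those of an exchangeable Hawkes process indexed by particle pairs. For nonnegative kernels he proved that $c_{j+1}\ge c_j$ for every $j$. The first Sonine rates of Visco, van Wijland and Trizac [2] satisfy $c_1^{\rm S}<c_3^{\rm S}<c_2^{\rm S}$, so no such process reproduces them. As a possible remedy, Ref. [1] considers signed kernels with the intensity clipped at zero. It gives a stationarity condition and leaves the cumulants open.

We determine how far the obstruction extends into this signed family. Let $p$ and $q$ be the total masses of the positive and negative parts of the kernels. The stationarity condition is $p+q<1$. Since $c_2^{\rm S}-c_3^{\rm S}$ is about three percent of the mean rate, one might expect a minimal amount of inhibition to be needed. We prove that there is no such threshold. Fix $N\ge4$, $n\ge3$ and a subcritical positive pair model. For any real $t_3,\dots,t_n$, there is a clipped model with arbitrarily small $q$, the same mean, the same long-time covariance matrix, and tagged rates $c_j=t_j$. The theorem also covers covariances given by signed kernel masses.

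Two lower bounds complement the construction. The inequality $c_2\ge c_1$ is stable, with an explicit error in terms of $p$ and $q$. The higher inequalities are stable when the memory of the kernels is bounded. Our results concern fixed $N$ and cumulant rates. They do not assert that the clipped process has the law of a collision record.

The construction uses the corner of the clipping function. We arrange that its argument sits at the corner with small positive probability. A weak input varying on a time scale $T$ is then rectified, and contributes a term of order $T^{j/2-1}$ to $c_j$. Convexity gives the pairs containing the tagged particle a positive contribution at third order. The global and tagged modes of Ref. [1] allow us to switch this contribution off and to give the remaining pairs a negative one.

Cumulants of positive processes follow from the cluster representation [3,4]. Stability of nonlinear processes was established in [5], and renewal methods and limit theorems with inhibition appear in [6,7]. Diagrammatic expansions describe how a nonlinear link changes the cumulants [8,9]. Gao and Zhu [10] obtain Gaussian limits for small kernels and a smooth link; the corner makes our limit non-Gaussian. Baeumer and Kresin [11] show that stationarity of general clipped networks is undecidable, whereas we stay within the contraction regime. We know of no earlier determination of the cumulant rates attainable with weak inhibition. Our tools are standard: the Poisson martingale representation [12], applied to Hawkes processes in [13], a gap argument for cumulants as in [14], and martingale averaging [15].

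Section II defines the model and gives the coupling estimates. Section III states the results and applies them to the hard-particle benchmark. The kernels are constructed in Sec. IV and their cumulants are computed in Sec. V. Section VI concludes.

## II. The clipped pair process and its cumulant rates

### A. Kernels and modes

Fix $N\ge4$, and let $\mathcal E$ be the set of $M=\binom N2$ pairs. The numbers of pairs that coincide with a given pair, share one particle with it, or are disjoint from it are
$$m_{\rm same}=1,\qquad m_{\rm share}=2(N-2),\qquad m_{\rm dis}=\tbinom{N-2}{2}.$$
A triple $(k_\alpha)$ defines a symmetric matrix $K$ with entry $k_\alpha$ for two pairs in relation $\alpha$. By [1, Sec. IV], these matrices are exactly the combinations
$$K=\kappa_GP_G+\kappa_PP_P+\kappa_CP_C$$
of the orthogonal projectors onto the global, tagged particle and cycle spaces. Here $\kappa_G=\sum_\alpha m_\alpha k_\alpha$, and each $|\kappa_a|\le\sum_\alpha m_\alpha|k_\alpha|$. The indicator $w$ of the pairs containing particle 1 satisfies
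$$P_Gw=\tfrac2N\mathbf 1,\qquad P_Pw=w-\tfrac2N\mathbf 1,\qquad P_Cw=0.\tag{1}$$
We write $|\cdot|$ for the $\ell^1$ norm on $\mathbb R^M$ and $\mathsf e_e$ for its coordinate vectors.

Three signed kernels $h_\alpha$ define a matrix kernel $H$ in the same way. The counting measures $\mathsf N=(\mathsf N_e)$ of the clipped process have intensities
$$\lambda_e=[Z_e]_+,\qquad Z(t)=\mu\mathbf 1+\int_{(-\infty,t)}H(t-s)\,\mathsf N(ds).\tag{2}$$
The excitatory and inhibitory masses are $p=\sum_\alpha m_\alpha\int h_\alpha^+$ and $q=\sum_\alpha m_\alpha\int h_\alpha^-$.

**Definition 1 (Admissible process).** The process is admissible if $\mu>0$, the kernels are bounded, and
$$\sum_\alpha m_\alpha\int_0^\infty e^{t/(2T)}|h_\alpha(t)|\,dt\le\rho\tag{3}$$
for some $T>0$ and $\rho<1$. We call $T$ a memory bound.

Condition (3) implies $p+q<1$. There is then a unique stationary law with finite mean intensity, and it is exchangeable [1,5]. We use the construction of [5]: $\mathsf N$ is a causal function of a unit Poisson process $\Pi$ on $\mathbb R\times\mathbb R_+\times\mathcal E$, and a point $(s,x,e)$ is accepted when $x\le\lambda_e(s)$. It is dominated by the linear process with kernels $|h_\alpha|$.

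Let $r$ be the mean rate per pair. Taking expectations in (2) gives $\mu\le(1+q)r$. For $v\in\mathbb R^M$, put
$$c_j(v)=\lim_{t\to\infty}t^{-1}\operatorname{cum}_j\{v^\top\mathsf N(0,t]\}.$$
The tagged rates are $c_j=c_j(w)$, and the long-time covariance $\Gamma$ is defined by $c_2(v)=v^\top\Gamma v$. By exchangeability, $\Gamma=r\sum_aF_aP_a$ for three variance factors $F_a$. A change of time unit multiplies all rates by a common factor and preserves the kernel masses.

### B. Coupling estimates

In this subsection $T\ge1$. Constants may depend on $N$, $\rho$, an upper bound for $\mu$, the vector $v$ and the orders of moments. They do not depend on $T$ or otherwise on the kernels.

**Lemma 1 (Insertion and perturbation).** Consider an admissible process.

(a) Fix the history up to time $s$. Obtain $\mathsf N'$ by inserting an event at time $s$ and continuing with the same $\Pi$. Let $\mathsf D=\sum_e|\mathsf N'_e-\mathsf N_e|$, including the inserted event, and let $D$ be its total mass. Conditionally on the history,
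$$\mathbb E\int e^{(t-s)/(2T)}\,\mathsf D(dt)\le\frac1{1-\rho},\qquad \mathbb ED^2\le C.$$

(b) Let $\widetilde{\mathsf N}$ be driven by $\Pi$, be jointly stationary with $\mathsf N$, and have intensity $[\mu\mathbf 1+H*\widetilde{\mathsf N}+\zeta]_+$ with finite mean. The mean rate of points at which the two processes differ is at most $\mathbb E|\zeta(0)|/(1-\rho)$.

(c) Let $F$ be a square integrable function of $\mathsf N$ that changes by at most $f(t)$ when an event at time $t$ is added or removed. Put $f^*(s)=\sup_{t\ge s}e^{-(t-s)/(2T)}f(t)$, and let $\mathcal F_t$ be the history of $\Pi$. For $k\ge2$ and $t\le\infty$,
$$\|\mathbb E[F\mid\mathcal F_t]-\mathbb EF\|_k^2\le C\int_{-\infty}^tf^*(s)^2\,ds.$$

*Proof.* Discrepancies of type $e$ occur at rate $|\lambda_e'-\lambda_e|\le|Z_e'-Z_e|$. Stop at a fixed time and after a fixed number of discrepancies. By (3), the stopped weighted expectation $x$ in (a) satisfies $x\le1+\rho x$. Likewise $D\le1+\rho D+\mathcal M$ for the stopped count, where $\mathcal M$ is a martingale with $\mathbb E\mathcal M^2\le\mathbb ED$. Removing the stopping proves (a). The stationary discrepancy rate $\Delta$ satisfies $\Delta\le\rho\Delta+\mathbb E|\zeta(0)|$, which proves (b).

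By [12, Theorem 1.1], a square integrable function of $\Pi$ is its mean plus a compensated Poisson integral. The integrand is the expected effect of adding a point, given the past of that point. An added point either is rejected or acts as an insertion. Hence
$$F-\mathbb EF=\sum_e\int U_e(s)\{\mathsf N_e(ds)-\lambda_e(s)\,ds\},\tag{4}$$
where $U_e(s)$ is the conditional expected effect of an insertion at $(s,e)$. Part (a) gives $|U_e|\le f^*/(1-\rho)$.

Counts in unit intervals have bounded moments, by domination and the cluster representation [3]. The Burkholder–Davis–Gundy and Minkowski inequalities therefore bound the left side of (c) by $C\sum_i\sup_{I_i}(f^*)^2$, where the $I_i$ are unit intervals covering $(-\infty,t]$. Since $f^*(s-u)\ge e^{-u/(2T)}f^*(s)$, each supremum is at most a constant times the integral over the preceding interval. ∎

**Lemma 2 (Cumulant sums).** The variables $\xi_i=T^{-1/2}v^\top\{\mathsf N(iT,(i+1)T]-rT\mathbf 1\}$ have bounded moments of every order. For $j\ge2$,
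$$|\operatorname{cum}(\xi_{i_1},\dots,\xi_{i_j})|\le Ce^{-c\operatorname{diam}\{i_1,\dots,i_j\}}.\tag{5}$$
The rate $c_j(v)$ exists, and
$$T^{1-j/2}c_j(v)=\sum_{i_2,\dots,i_j\in\mathbb Z}\operatorname{cum}(\xi_0,\xi_{i_2},\dots,\xi_{i_j}).\tag{6}$$
If two admissible processes with the same $T$ and $\rho$ are driven by $\Pi$ and differ at mean rate $\Delta$, then, for $0<\gamma<1$,
$$T^{1-j/2}|c_j(v)-\tilde c_j(v)|\le C_\gamma(\Delta\sqrt T)^\gamma.\tag{7}$$

*Proof.* The moment bounds follow from Lemma 1(c). Split the indices at their largest gap $g$, and consider a product of earlier variables and a product of later ones. Truncate each later factor at level $L\ge1$. Lemma 1(c) and the moment bounds show that the covariance of the two products is at most $CL^je^{-g/2}+C/L$. Take $L=e^{g/(2j+2)}$.

A joint cumulant is a polynomial in mixed moments that vanishes when these moments factorize across the gap. This proves (5). Multilinearity gives (6), since an incomplete last block obeys the same bounds.

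Finally, $\|\xi_i-\tilde\xi_i\|_1\le C\Delta\sqrt T$. By interpolation with the higher moments, corresponding terms of (6) differ by at most $C(\Delta\sqrt T)^{\gamma'}$ for any fixed $\gamma'\in(\gamma,1)$. A weighted geometric mean of this bound and (5) is summable and gives (7). ∎

## III. The range of the cumulants and the hard-particle benchmark

### A. Inequalities that survive

For a nonempty set $\mathcal A$ of pairs, write $c_j^{\mathcal A}=c_j(\mathbf 1_{\mathcal A})$.

**Theorem 3 (Lower bounds).** Every admissible process satisfies
$$c_2^{\mathcal A}\ge c_1^{\mathcal A}\left[1-\frac{q}{(1-p)^2-q^2}\right]_+^2.\tag{8}$$
If (3) holds with $rT\ge1$, then, for $j\ge2$ and $0<\gamma<1$,
$$c_{j+1}^{\mathcal A}\ge c_j^{\mathcal A}-C\,r\,q^\gamma(rT)^{(j-1+\gamma)/2},\tag{9}$$
where $C$ depends only on $N,\rho,j,\gamma$.

*Proof.* After an insertion, let $x_+$ and $x_-$ be the conditional expected numbers of events gained and lost. They are finite by Lemma 1(a). Monotonicity of the clipping function gives
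$$x_+\le1+px_++qx_-,\qquad x_-\le qx_++px_-.$$
Hence $x_-\le q/\{(1-p)^2-q^2\}$. Apply (4) to the count of $\mathcal A$ in $(0,t]$. For $e\in\mathcal A$ and $0<s\le t$, we have $U_e(s)\ge1-x_-$. The martingale isometry proves (8).

For (9), choose the time unit so that $r=1$, and hence $\mu\le2$. By Lemma 1(b), the positive process with the same baseline and kernels $h_\alpha^+$ differs from $\mathsf N$ at rate at most $Cq$. Its rates are nondecreasing in their order [1, Theorem 1]. Apply (7) at orders $j$ and $j+1$. ∎

The bound (8) is sharp to first order in $q$ when $p=0$. Indeed, the single kernel $h_{\rm same}=-\mu\mathbf 1_{(0,q/\mu]}$ gives Poisson processes with dead time, for which $c_2/c_1=(1+q)^{-2}$.

At fixed $N$ and $\rho$, Eq. (9) shows that a fixed positive value of $(c_2-c_3)/c_1$ requires $\max(1,rT)\ge c_\chi q^{-\chi}$ for every $\chi<1$. We do not claim that this exponent is optimal.

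### B. Prescribed rates

**Theorem 4 (Realization of tagged cumulants).** Let $N\ge4$ and $n\ge3$. Let $(k_\alpha^*)$ be real numbers with $\sum_\alpha m_\alpha|k_\alpha^*|<1$, and let $K^*$ be their matrix. For any $r^*>0$, $\varepsilon>0$ and real $t_3,\dots,t_n$, there is an admissible process such that
$$r=r^*,\qquad\Gamma=r^*(I-K^*)^{-2},\qquad c_j=t_j\quad(3\le j\le n),$$
and
$$\sum_\alpha m_\alpha\left\{\Big|\int h_\alpha^+-(k_\alpha^*)^+\Big|+\Big|\int h_\alpha^--(k_\alpha^*)^-\Big|\right\}<\varepsilon.\tag{10}$$

The proof occupies Secs. IV and V. If $K^*$ has nonnegative entries, then $\Gamma$ is the covariance of the positive model with masses $k_\alpha^*$ [1, Sec. VI], and (10) gives $q<\varepsilon$.

**Corollary 5 (Exact range under vanishing inhibition).** Let $N\ge4$, $n\ge3$ and $t_1>0$. The vector $(t_1,\dots,t_n)$ is the vector of tagged rates of every member of some sequence of admissible processes with $q\to0$ and $\limsup p<1$ if and only if $t_2\ge t_1$.

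*Proof.* Necessity follows from (8). For sufficiency, apply Theorem 4 with $K^*=(1-\sqrt{t_1/t_2})I$ and $r^*=t_1/(N-1)$. ∎

### C. The Sonine values

In dimension $d\ge2$, Ref. [2] gives
$$\frac{c_2^{\rm S}}{c_1^{\rm S}}=\frac9{64}\left(8+\frac1{4d+3}\right)>1.$$
Corollary 5 therefore realizes all three Sonine rates with arbitrarily weak inhibition. Any finite list of higher rates can be imposed at the same time.

**Remark 1 (Measured variance factors).** The three-dimensional record in [1] gave the finite-window estimates $(F_G,F_P,F_C)=(0.8943,1.1224,1.0015)$. Taken as long-time targets, they correspond to gains $\kappa_a=1-F_a^{-1/2}$ of about $(-0.0574,0.0561,0.0007)$. For every $N\ge4$, the inversion formulas of [1, Sec. IV A] bound the three terms $m_\alpha|k_\alpha|$ by $0.058$, $0.152$ and $0.171$. Theorem 4 thus matches these factors together with any finite list of higher tagged rates. Here the target masses are signed, so $q$ is not arbitrarily small.

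With stronger inhibition, short memory suffices for the three-dimensional benchmark.

**Proposition 6 (A renewal example).** For $d=3$ and every $N\ge4$, the three Sonine rates are attained by an admissible process whose kernels vanish after a quarter of the mean time between events of one pair.

*Proof.* Take $\mu=1$, $h_{\rm share}=h_{\rm dis}=0$ and, with $0<\epsilon<\tau$,
$$h_{\rm same}=-\mathbf 1_{(0,\tau]}-\frac s\epsilon\mathbf 1_{(0,\epsilon]}+\frac s\epsilon\mathbf 1_{(\tau,\tau+\epsilon]}.$$
The second term cancels any excitation left by the preceding event. Independent stationary renewal processes with waiting time $\tau+W$ therefore solve (2), where $W$ has hazard $1+s/\epsilon$ up to $\epsilon$ and hazard $1$ afterwards. The total kernel mass is $\tau+2s$.

If the waiting time has cumulants $a_1,a_2,a_3$, then [16]
$$\frac{c_2}{c_1}=\frac{a_2}{a_1^2},\qquad \frac{c_3}{c_1}=\frac{3a_2^2}{a_1^4}-\frac{a_3}{a_1^3}.$$
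The Sonine ratios are $1.134375$ and $1.1032510$. They require the skewness $a_3/a_2^{3/2}=2.28206\ldots$.

Put $x=1-e^{-s}$. As $\epsilon\to0$, the first three cumulants of $W$ tend locally uniformly to $1-x$, $1-x^2$ and $2(1-x^3)$. The limiting skewness is $2.2816\ldots$ at $x=0.324$ and $2.2833\ldots$ at $x=0.325$. For small $\epsilon$, some $x$ between these values gives the required skewness. The variance ratio then determines $\tau$.

Throughout this interval of $x$, the limiting values satisfy $0.211<\tau<0.2133$, $2s<0.7861$ and $a_1>0.887$. Hence $\tau+2s<1$ and $\tau+\epsilon<a_1/4$ for small $\epsilon$. A change of time unit fixes the mean. ∎

## IV. Construction of the kernels

We now prove Theorem 4. Fix $\rho$ strictly between $\sum_\alpha m_\alpha|k_\alpha^*|$ and $1$. We choose, in this order, a small $\eta>0$, a large integer $\ell$ and a large time scale $T$.

### A. Parameters and slow gains

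Let $\kappa_a^*$ be the eigenvalues of $K^*$. The parameter $\theta=(\kappa_G,\kappa_P,\kappa_C,z,u_1,\dots,u_{n-3})$ ranges over the box
$$\Theta:\qquad|\kappa_a-\kappa_a^*|\le\eta,\qquad0\le z\le\eta^{2/5},\qquad|u_i|\le\eta.$$
Set $u_0=1$ and $K=\sum_a\kappa_aP_a$. We split $K$ into a fast part $K^0=K-J$ and a slow part
$$J=\eta\left(1+z-\tfrac N2\right)(1-\kappa_G)^2P_G+\eta(1+z)(1-\kappa_P)^2P_P.\tag{11}$$
Write $k_\alpha^0$ for the entries of $K^0$, and $\kappa_G^0$, $J_G$ for the global eigenvalues of $K^0$, $J$. Put $\bar r=(1-\kappa_G^0)^{-1}$.

The cumulants will be expressed through
$$y=w+J(I-K)^{-1}w,\qquad\delta=\bar rJ(I-K)^{-2}w,\qquad Q_i=\sum_ey_e\delta_e^i.\tag{12}$$

**Lemma 7 (Signs).** For small $\eta$, we have $Q_2<0$ on the face $z=0$ of $\Theta$ and $Q_2>0$ on the face $z=\eta^{2/5}$. For $3\le i\le n-1$, we have $(-1)^{i+1}Q_i>0$ throughout $\Theta$.

*Proof.* Equations (1) and (11) give $\delta=\bar r\eta\{(1+z)w-\mathbf 1\}$. On pairs containing particle 1, $y_e=1+O(\eta)$. On the other pairs, $y_e$ equals
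$$y_{\rm out}=\frac{2\eta}N\left\{\left(1+z-\tfrac N2\right)(1-\kappa_G)-(1+z)(1-\kappa_P)\right\}.$$
Both terms are negative, so $-y_{\rm out}$ lies between two positive multiples of $\eta$. Thus
$$(\bar r\eta)^{-i}Q_i=(N-1)\{1+O(\eta)\}z^i+(-1)^i\tbinom{N-1}2y_{\rm out}.$$
For $i=2$ and $z=\eta^{2/5}$, the first term has order $\eta^{4/5}$ and dominates. For $i\ge3$ it is $O(\eta^{6/5})$, and the second term dominates. ∎

Let $\sigma^2>0$ be the common diagonal entry of
$$\tfrac12\bar r\,J^2(I-K)^{-1}(I-K^0)^{-1},\tag{13}$$
and let $\varphi_\sigma$ be the centered Gaussian density with this variance. Let $x_l$ and $\varpi_l$ be the nodes and weights of the $n$-point Gauss quadrature for the standard normal law, and let $\mathrm{He}_i$ be its monic orthogonal polynomials. Define a probability measure $\nu$ by
$$\nu(\{\sigma x_l\})\propto\varpi_l\,e^{x_l^2/2}\sum_{i=0}^{n-3}u_i\mathrm{He}_i(x_l).$$
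These masses are positive for small $\eta$. The quadrature is exact through degree $2n-1$, and $\partial_s^i\varphi_\sigma(x-s)|_{s=0}=\sigma^{-i}\mathrm{He}_i(x/\sigma)\varphi_\sigma(x)$. Orthogonality therefore gives
$$\partial_s^i\int\varphi_\sigma(x-s)\,\nu(dx)\Big|_{s=0}=C_i(\theta)\,u_i,\qquad0\le i\le n-3,\tag{14}$$
with $C_i$ positive and continuous on $\Theta$.

### B. A fast process that visits the corner

Put $R=\ell+1$, $\Lambda=2R+2$ and $\mathcal I=(2R+1,\,2R+1+1/\ell]$. The fast process has baseline $\mu_0=1+\sqrt5/\ell^2$ and kernels
$$\begin{aligned}h_\alpha^0={}&\frac{\sqrt2}\ell\left\{\mathbf 1_{(0,\,1+\ell(k_\alpha^0)^+/\sqrt2]}-\mathbf 1_{(1,\,1+\ell(k_\alpha^0)^-/\sqrt2]}\right\}\\&-\frac{\sqrt3}{\ell^2}\mathbf 1_{(0,R]\cup(R+1,2R+1]}-\frac{\mathbf 1_{\{\alpha={\rm same}\}}}{\ell^2}\left\{\mathbf 1_{(R,R+1]}+\sqrt5\,\mathbf 1_{\mathcal I}\right\}.\end{aligned}\tag{15}$$
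The first line is supported in $(0,R]$, and $\int(h_\alpha^0)^\pm=(k_\alpha^0)^\pm+O(1/\ell)$. For small $\eta$ and large $\ell$, condition (3) holds with our $\rho$ and memory bound $C\ell$.

The state of this process is the configuration $\omega$ of pair labels and ages of the events of age at most $\Lambda$. Write $|\omega|$ for their number, $Z^0(\omega)$ for the input in (2), and $\lambda^0=[Z^0]_+$. Let $\mathbb E^0$ denote stationary expectation and $r_0$ the mean rate per pair.

The numbers $1,\sqrt2,\sqrt3,\sqrt5$ are linearly independent over the rationals. Consequently $Z_e^0(\omega)=0$ exactly on the following event $\mathcal K_e$:

- no event of any pair has age in $(0,R]\cup(R+1,2R+1]$;
- exactly $\ell^2$ events of pair $e$ have ages in $(R,R+1]$;
- exactly one event of pair $e$ has age in $\mathcal I$.

We call the last event the marker and the group of $\ell^2$ events the burst. Put $\pi=\mathbb P^0(\mathcal K_e)$.

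The event $\mathcal K_e$ has positive probability with the marker age in any given subinterval of $\mathcal I$. Indeed, an empty interval of length $\Lambda$ has positive probability. After it, the marker and the burst can occur at positive intensity, because $h_{\rm same}^0\ge0$ on $(0,1]$ and the marker lowers the burst intensity by only $O(\ell^{-2})$. There is positive probability that nothing else occurs. The conditional distribution function of the marker age is therefore continuous and strictly increasing. Lemma 1(b) shows that this function, $\pi$ and $r_0$ depend continuously on $\theta$.

Let $Y_e(\omega)\in\mathbb R^M$ be the expected total change of the pair counts in the fast process when an event of pair $e$ is inserted in state $\omega$. The inserted event is included. Lemma 1(a) gives $|Y_e|\le(1-\rho)^{-1}$.

**Lemma 8 (Response of the fast process).** As $\ell\to\infty$, uniformly on $\Theta$:

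(a) $r_0\to\bar r$, $\pi\to0$, and $Z_e^0\to\bar r$ in $L^2(\mathbb P^0)$;

(b) $Y_e\to(I-K^0)^{-1}\mathsf e_e$ in $L^1(\mathbb P^0)$;

(c) $\sup_{\omega\in\mathcal K_e}|Y_e(\omega)-\mathsf e_e|\to0$.

*Proof.* Lemma 1(c), with $f=C\ell^{-1}\mathbf 1_{[-\Lambda,0]}$, gives $\operatorname{Var}Z_e^0\le C/\ell$. Also $\mathbb E^0Z_e^0=1+\kappa_G^0r_0+O(1/\ell)$. Hence $r_0=[1+\kappa_G^0r_0]_++O(\ell^{-1/2})$. The map $x\mapsto[1+\kappa_G^0x]_+$ is a contraction with fixed point $\bar r>1/2$. This proves (a).

For (b), insert an event at time zero in the stationary fast process. Let $Z,Z'$ and $\lambda,\lambda'$ be the inputs and intensities of the two copies. Compensation gives
$$Y_e=\mathsf e_e+\Big(\int H^0\Big)Y_e+\mathbb E[\mathcal R\mid\omega_0],\qquad\mathcal R=\int_0^\infty\{\lambda'-\lambda-(Z'-Z)\}\,dt.$$
Coordinate $f$ of the integrand is bounded by $|Z_f'-Z_f|\mathbf 1_{\{Z_f<|Z_f'-Z_f|\}}$. Moreover $|Z_f'-Z_f|\le CD/\ell$. This difference vanishes after time $D\Lambda$, because each new discrepancy occurs within $\Lambda$ of an earlier one. We also have $|\mathcal R|\le D$. Splitting according to whether $D\le L$ yields
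$$\mathbb E|\mathcal R|\le CL^2\,\mathbb P^0(Z_e^0<CL/\ell)+C/L.$$
Let $\ell\to\infty$ and then $L\to\infty$. Since $\int H^0\to K^0$, this proves (b).

For (c), start from $\omega\in\mathcal K_e$. All earlier events have ages above $R$, where the kernels are nonpositive. At times $t\in[1,R]$, the burst contributes $-\sqrt3$ to the input of every pair. If a copy has had $n(t)$ new events, then
$$Z_f(t)\le\mu_0+\frac{\sqrt2}\ell\,n(t)-\sqrt3\,\mathbf 1_{[1,R]}(t)\qquad\text{for every }f.$$
Gronwall's inequality bounds the expected number of events in $(0,1]$ by a constant. With probability $1-O(1/\ell)$, the copy without the insertion therefore has at most $\ell/4$ of them. In that case, unless a further discrepancy has already occurred, both copies have zero intensity throughout $[1,R]$.

Outside $[1,R]$, the kernels have total absolute mass $O(1/\ell)$. Thus $\mathbb P(D>1)=O(1/\ell)$. Since $\mathbb ED^2\le C$,
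$$|Y_e-\mathsf e_e|\le\mathbb E[D;D>1]\le C\ell^{-1/2}.\qquad∎$$

### C. The complete kernels

Divide $\mathcal I$ into $n$ consecutive intervals whose conditional probabilities for the marker age are $\nu(\{\sigma x_l\})$. Let $b$ equal $\sigma x_l$ on the $l$th interval and vanish outside $\mathcal I$. Write $\beta_e(\omega)$ for the sum of $b$ over the ages of the events of pair $e$. Given $\mathcal K_e$, the variable $\beta_e$ has law $\nu$.

The complete process is defined by
$$H(t)=H^0(t)-T^{-1/2}b(t)I+T^{-1}e^{-t/T}J,\qquad\mu=\mu_0-r_0J_G.\tag{16}$$
For small $\eta$, large $\ell$ and then large $T$, it satisfies (3) and (10) throughout $\Theta$. Its baseline is positive and continuous in $\theta$, and its kernels are continuous in $\theta$ in $L^1$. By Lemma 1(b) and (7), so are $r$ and all the rates $c_j(v)$.

## V. Fluctuations on the slow scale

### A. The diffusion limit

Keep $\eta$ and $\ell$ fixed. For the complete process, define
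$$S^T(t)=T^{-1/2}\{\mathsf N(0,Tt]-r_0Tt\mathbf 1\},$$
$$V^T(t)=T^{-1/2}\int_{(-\infty,Tt]}e^{-(t-s/T)}\{\mathsf N(ds)-r_0\mathbf 1\,ds\},\qquad X^T=JV^T.$$
Then $dV^T=-V^Tdt+dS^T$. Away from event times, (16) gives
$$Z(Tt)=Z^0(\omega_{Tt})+T^{-1/2}\{X^T(t)-\beta(\omega_{Tt})\}.\tag{17}$$

The first-order effect of the last term on the counts is
$$\phi(\omega,x)=\sum_eY_e(\omega)\left\{\mathbf 1_{\{Z_e^0>0\}}(x_e-\beta_e)+\mathbf 1_{\mathcal K_e}[x_e-\beta_e]_+\right\}.$$
Its average has the form
$$\bar\phi(x)=\mathbb E^0\phi(\omega,x)=Bx+\phi_0+\pi\Psi(x).$$
Here column $e$ of $B$ is $\mathbb E^0[Y_e;Z_e^0>0]$, and
$$\phi_0=-\sum_e\mathbb E^0[Y_e\beta_e;Z_e^0>0],$$
$$\Psi(x)=\sum_e\Psi_e(x_e),\qquad\Psi_e(s)=\mathbb E^0\big[Y_e[s-\beta_e]_+\mid\mathcal K_e\big].$$
Put $\Sigma=\sum_e\mathbb E^0[\lambda_e^0Y_eY_e^\top]$.

The bound on $Y_e$ is independent of $\eta$ and $\ell$. We may therefore take $\eta$ so small that $x\mapsto\bar\phi(Jx)$ and $BJ$ have Euclidean Lipschitz constants at most $1/2$. The equation
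$$dV=-V\,dt+dS,\qquad dS=\bar\phi(JV)\,dt+\Sigma^{1/2}dW,\tag{18}$$
with $W$ a standard Brownian motion, then has a unique stationary solution $V$. Let $\hat c_j(v)$ be the sum (6) for the increments $\xi_i=v^\top\{S(i+1)-S(i)\}$.

**Proposition 9 (Convergence of the rates).** As $T\to\infty$, uniformly on $\Theta$,
$$r\to r_0,\qquad T^{1-j/2}c_j(v)\to\hat c_j(v)\quad(j\ge2).$$
The increments of $S$ satisfy (5) with constants independent of $\ell$ and $\theta$.

*Proof.* By compactness, it suffices to prove convergence along sequences with $T\to\infty$ and $\theta_T\to\theta$.

We first check that $\bar\phi$ and $\Sigma$ are continuous in $\theta$. The stationary law of $\omega$ is continuous in total variation and has bounded moments. For almost every $\omega$, the value $Z^0(\omega)$ is unchanged near a given $\theta$, and $\beta(\omega)$ is continuous there. The vector $Y_e(\omega)$ is continuous by coupling on a finite time interval, since Lemma 1(a) controls the remaining tail.

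Next, evaluate the last term of (17) on the fast process. There $V^T$ is centered and has bounded variance by Lemma 1(c). Lemma 1(b) therefore shows that the fast and complete processes differ at rate $O(T^{-1/2})$. In particular $r-r_0=O(T^{-1/2})$, and Lemma 1(c) bounds every moment of $V^T(t)$ for the complete process.

Define a corrector for the fast process by
$$\mathsf u(\omega)=\int_0^\infty\{\mathbb E_\omega\lambda^0(\omega_t)-r_0\mathbf 1\}\,dt.$$
The proof of Lemma 1(a) also applies to initial states differing by one event of any age. Comparison with a stationary initial state shows that the integral converges absolutely and that $|\mathsf u(\omega)|\le C(1+|\omega|)$.

An event of pair $e$ changes $\mathsf u$ by $Y_e-\mathsf e_e$. Conditioning on the first new event shows that, as a configuration ages without new events, $\mathsf u$ is absolutely continuous with derivative $r_0\mathbf 1-\sum_e\lambda_e^0Y_e$. Hence every locally finite simple path satisfies
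$$\mathsf N(0,t]-r_0t\mathbf 1+\mathsf u(\omega_t)-\mathsf u(\omega_0)=\sum_e\int_0^tY_e(\omega_{s-})\{\mathsf N_e(ds)-\lambda_e^0(\omega_s)\,ds\}.$$
Applied to the complete process, this gives
$$S^T(t)=\mathcal M^T(t)+\sum_e\int_0^tY_e(\omega_{Ts})\sqrt T\,\{\lambda_e(Ts)-\lambda_e^0(\omega_{Ts})\}\,ds+o(1),\tag{19}$$
where
$$\mathcal M^T(t)=T^{-1/2}\sum_e\int_0^{Tt}Y_e(\omega_{s-})\{\mathsf N_e(ds)-\lambda_e(s)\,ds\}.$$
The corrector term tends to zero locally uniformly in probability, by the fourth moment bound for counts in intervals of fixed length.

By (17), the total drift in (19) equals $\phi(\omega_{Ts},X^T(s))$ unless
$$0<|Z_e^0|\le T^{-1/2}|X_e^T-\beta_e|\quad\text{for some }e.$$
On $\{|\omega|\le L\}$, the input $Z_e^0$ takes values in a finite set independent of $\theta$. The exceptional event thus has vanishing probability, and the moment bounds make its contribution negligible.

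We now average over $\omega$. For bounded $g$, adding or removing an event changes $\int_{Ts}^{Tt}g(\omega_u)\,du$ by at most $2\Lambda\sup|g|$. Only events in $[Ts-\Lambda,Tt]$ matter, so Lemma 1(c) bounds its variance by $CT$. The coupling with the fast process identifies its mean. Therefore
$$\int_s^tg(\omega_{Tu})\,du-(t-s)\,\mathbb E^0g\longrightarrow0\tag{20}$$
in probability, uniformly over uniformly bounded $g$. Truncation extends this to $|g|\le C(1+|\omega|)$.

Apply (20) to $g=\phi(\cdot,x)$. Since $\phi$ is uniformly Lipschitz in $x$, a finite net makes the convergence uniform for $x$ in a compact set. Equation (19) also gives
$$\mathbb E|X^T(t)-X^T(s)|\le C|t-s|^{1/2}+o(1),\qquad|t-s|\le1.$$
Freeze $X^T$ on a partition, let $T\to\infty$, and refine the partition. This replaces the drift in (19) by $\bar\phi(X^T)$, with an error tending to zero locally uniformly in probability.

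By (17) and (20), the predictable bracket of $\mathcal M^T$ tends to $t\Sigma$. Its jumps are $O(T^{-1/2})$. The martingale central limit theorem [15, Theorem 7.1.4] shows that it converges to $\Sigma^{1/2}W$, independent of any joint limit of $V^T(0)$. Gronwall's inequality then shows that every limit of $(V^T,S^T)$ solves (18), with $V$ stationary.

The moment bounds give convergence of each joint cumulant of the increments, and (5) permits summation. The constants of Lemma 2 do not depend on $\ell$, so (5) passes to the limit as stated. ∎

### B. The contribution of the corner

**Proposition 10 (Leading cumulants).** As $\ell\to\infty$, uniformly on $\Theta$,
$$\hat c_2(v)\to\bar r\,v^\top(I-K)^{-2}v,$$
$$\pi^{-1}\hat c_j(w)\to j\,C_{j-3}(\theta)\,Q_{j-1}\,u_{j-3},\qquad3\le j\le n.\tag{21}$$

*Proof.* Put $A=I-BJ$. Lemma 8 gives $B\to(I-K^0)^{-1}$ and $\Sigma\to\bar r(I-K^0)^{-2}$. Since $\mathcal I$ has length $1/\ell$, we also have $\phi_0\to0$. Hence
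$$A^{-1}\to I+J(I-K)^{-1},\qquad A^{-1}\Sigma A^{-\top}\to\bar r(I-K)^{-2}.\tag{22}$$

Let $V^0$ be the stationary Gaussian solution of (18) with $\pi\Psi$ omitted, driven by the same $W$. Put $X=JV^0$. Its mean tends to zero and its covariance tends to (13). Variation of constants gives
$$V(t)=V^0(t)+\pi\int_{-\infty}^te^{-A(t-s)}\Psi(JV(s))\,ds.$$
The map $\Psi$ is uniformly Lipschitz and $\Psi(0)$ is bounded. Thus $V-V^0=O(\pi)$ in every $L^k$, and replacing $V$ by $V^0$ under the integral makes an error $O(\pi^2)$.

Since $dS=dV+V\,dt$, the increments have the expansion
$$\xi_i=\xi_i^0+\pi\int\psi(s-i)^\top\Psi(X(s))\,ds+O(\pi^2)$$
in every $L^k$. Here the $\xi_i^0$ are Gaussian, and $\psi$ is deterministic and exponentially decaying, with $\int\psi=A^{-\top}v$. The covariances of $X(s)$ with $\xi_i^0$ decay exponentially, and
$$\sum_i\operatorname{Cov}(X(s),\xi_i^0)=JA^{-1}\Sigma A^{-\top}v.$$

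For jointly Gaussian variables $G,G_2,\dots,G_j$ with $\operatorname{Var}G>0$, and a Lipschitz function $f$, exponential tilting gives
$$\operatorname{cum}(f(G),G_2,\dots,G_j)=\partial_s^{j-1}\mathbb Ef(G+s)\big|_{s=0}\prod_{l=2}^j\operatorname{Cov}(G,G_l).\tag{23}$$
Expand each joint cumulant in (6) to first order in $\pi$. The terms of orders zero and one decay exponentially in the diameter of the indices, by (23). So does the full cumulant, by Proposition 9. Each remainder is therefore at most $C\min(\pi^2,e^{-c\operatorname{diam}})$, and the remainders sum to $O(\pi^{3/2})$.

For $j=2$, the Gaussian terms sum to $v^\top A^{-1}\Sigma A^{-\top}v$, and (22) proves the first claim. For $j\ge3$ they vanish. Taking $v=w$ and summing (23) gives
$$\hat c_j(w)=\pi j\sum_e\tilde\delta_e^{\,j-1}\,\partial_s^{j-1}\mathbb E\big[\tilde y^\top\Psi_e(X_e+s)\big]\Big|_{s=0}+O(\pi^{3/2}),$$
where $\tilde y=A^{-\top}w$ and $\tilde\delta=JA^{-1}\Sigma A^{-\top}w$. By (22), these vectors tend to $y$ and $\delta$ of (12).

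If $f_e$ is the Gaussian density of $X_e$, then
$$\partial_s^2\,\mathbb E\big[\tilde y^\top\Psi_e(X_e+s)\big]=\mathbb E^0\big[\tilde y^\top Y_e\,f_e(\beta_e-s)\mid\mathcal K_e\big].$$
Lemma 8(c) and the choice of $b$ show that the right side, with all its derivatives in $s$, converges to $y_e\int\varphi_\sigma(x-s)\,\nu(dx)$. Equation (14) now proves (21). ∎

### C. Exact matching

*Proof of Theorem 4.* Fix $\eta$ small enough for the preceding statements. Consider the continuous map from $\Theta\subset\mathbb R^{n+1}$ to $\mathbb R^{n+1}$ with coordinates
$$F_a-(1-\kappa_a^*)^{-2},\qquad a\in\{G,P,C\},$$
$$\pi^{-1}T^{1-j/2}\{c_j-t_jr/r^*\},\qquad3\le j\le n.$$
For fixed $\ell$, the probability $\pi$ is bounded below on $\Theta$. The terms containing $t_j$ therefore vanish as $T\to\infty$. By Propositions 9 and 10, choosing first $\ell$ and then $T$ large makes the map uniformly as close as desired to the map with coordinates
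$$(1-\kappa_a)^{-2}-(1-\kappa_a^*)^{-2},\qquad j\,C_{j-3}(\theta)\,Q_{j-1}\,u_{j-3}.$$

The coordinate indexed by $a$ has strictly opposite signs on the faces $\kappa_a=\kappa_a^*\pm\eta$. By Lemma 7, the coordinate $j=3$ has strictly opposite signs on the two faces in the variable $z$. For $j\ge4$, the same lemma gives strictly opposite signs on the faces $u_{j-3}=\pm\eta$. These signs persist for the original map.

The Poincaré–Miranda theorem [17] states that a continuous map on a box has a zero if each coordinate takes opposite signs on its own pair of opposite faces. At such a zero,
$$\Gamma=r(I-K^*)^{-2},\qquad c_j=t_jr/r^*.$$
Changing the time unit by the factor $r^*/r$ gives the required rates and preserves admissibility and (10). ∎

## VI. Conclusion

Beyond second order, the ordering of tagged cumulant rates in [1] does not extend to any positive allowance of inhibitory mass. For every $N\ge4$, finitely many higher rates can be set freely without changing the mean or the long-time covariance. With the excitatory mass bounded away from one, the range under vanishing inhibition is exactly $c_2\ge c_1$. The Sonine benchmark lies in this range in every dimension.

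A test based on these long-time rates therefore needs a restriction on memory in order to reject weakly inhibitory models. Theorem 3 supplies an inequality under such a restriction. The renewal example shows that stronger inhibition can match the three-dimensional benchmark with short memory.

The construction uses the pairs that do not contain the tagged particle, so it does not determine the range for the total count. That range, and the optimal relation between inhibition and memory, remain open here.
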